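# A Dichotomy for 2-Matchings Excluding Prescribed Cycles in Bipartite Graphs

Claude

*Autonomous unpublished manuscript*

**Abstract**

Fix a finite family $\mathcal H$ of Hamiltonian bipartite graphs, and call a 2-matching $\mathcal H$-free if the vertex set of none of its cycles induces a member of $\mathcal H$. Takazawa showed that matching theory can exclude cycles from a bipartite graph when they induce Hamilton-laceable graphs. We identify the exact boundary of this theory: a strictly weaker condition on $\mathcal H$, which we call admissibility and which can be checked by a finite computation.

For admissible $\mathcal H$ and every bipartite graph, we prove a min-max theorem and show that the degree sequences form a jump system. We find a maximum $\mathcal H$-free 2-matching in polynomial time in bipartite graphs of bounded degree. With no degree bound, we approximate the optimal value within any fixed ratio and distinguish Hamiltonian bipartite graphs from those without an $\mathcal H$-free 2-factor. For every other finite $\mathcal H$, the jump system property fails and all three computational tasks are NP-hard, already in bounded degree.

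## 1 Introduction

A *2-matching* (resp., *2-factor*) of a graph is a set of edges in which every vertex has degree at most two (resp., exactly two). A 2-factor can be found in polynomial time, and it is a Hamilton cycle precisely when it has no subtour. One may therefore tighten the 2-factor relaxation of the Hamilton cycle problem by forbidding some subtours, for as long as matching theory continues to apply. This paper asks which subtours can be forbidden in bipartite graphs.

### 1.1 Previous Work

Classically, a cycle is forbidden according to its length. Hell, Kirkpatrick, Kratochvíl, and Kříž [11] proved that this gives an NP-hard problem unless all forbidden lengths lie in $\{3,4\}$. In bipartite graphs, cycles of length four can be excluded: Király [13] proved a min-max theorem, and Hartvigsen [10] and Pap [16] gave algorithms. Excluding cycles of length six as well is NP-hard [9].

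Cunningham [5] proposed the jump system property [1] of the degree sequences as an indicator of tractability. Kobayashi, Szabó, and Takazawa [14] established this property when triangles and squares are excluded from a general graph. For general graphs, Iwamasa, Kobayashi, and Takazawa [12] solved the case of edge-disjoint forbidden triangles and squares, and Noguchi and Terao [15] gave an approximation scheme without the disjointness assumption.

Takazawa [17] observed that the graph induced by a cycle can matter more than its length. A bipartite graph with color classes of equal size is *Hamilton-laceable* if any two vertices of opposite colors are joined by a Hamilton path. He extended the theory of square-free 2-matchings to forbidden vertex sets that induce such graphs. He later replaced Hamilton-laceability by the assumption that shrunk sets can always be expanded [18], obtaining a framework that also covers nonbipartite matchings and the triangle-free 2-matchings with multiplicities of Cornuéjols and Pulleyblank [4]. Both assumptions are sufficient conditions, chosen so that a shrinking algorithm works.

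### 1.2 Our Contribution

All input graphs $G=(V,E)$ are simple and bipartite, with color classes $V^+$ and $V^-$. For $U\subseteq V$ and $F\subseteq E$, write $U^\pm=U\cap V^\pm$, and let $F[U]$ be the set of edges of $F$ with both ends in $U$. Given a family $\mathcal C$ of cycles of $G$, a 2-matching is *$\mathcal C$-free* if it contains no member of $\mathcal C$.

**Definition 1** (Factors and lacings). Let $U\subseteq V$.

- A *factor* of $U$ is a $\mathcal C$-free 2-factor of $G[U]$. If one exists, $U$ is *factorable*. The empty set is factorable.
- For $u,v\in U$ of opposite colors, a *$(u,v)$-lacing* of $U$ is a $\mathcal C$-free 2-matching of $G[U]$ in which the *ends* $u,v$ have degree one and all other vertices of $U$ have degree two.
- $U$ is *weakly laceable* if it meets both color classes and has a $(u,v)$-lacing for all $u\in U^+$ and $v\in U^-$.
- An *obstacle* is a weakly laceable set that is not factorable.

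A lacing thus consists of one path and any number of permitted cycles.

**Definition 2** (Admissibility). The pair $(G,\mathcal C)$ is *admissible* if $V(C)$ is factorable or weakly laceable for every $C\in\mathcal C$.

For a family $\mathcal H$ of Hamiltonian bipartite graphs, let $\mathcal C_{\mathcal H}(G)$ consist of the cycles $C$ such that $G[V(C)]$ is isomorphic to a member of $\mathcal H$. We write *$\mathcal H$-free* for $\mathcal C_{\mathcal H}(G)$-free. The family $\mathcal H$ is *admissible* if $(H,\mathcal C_{\mathcal H}(H))$ is admissible for every $H\in\mathcal H$.

If $\mathcal H$ is admissible, then so is $(G,\mathcal C_{\mathcal H}(G))$ for every $G$. Let $\nu(G)$ be the maximum size of an $\mathcal H$-free 2-matching. Our main result is the following.

**Theorem 3.** *Let $\mathcal H$ be a finite family of Hamiltonian bipartite graphs, each with at most $k$ vertices, where $k\ge4$. If $\mathcal H$ is admissible, the following hold for bipartite graphs $G$.*

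1. *The degree sequences of the $\mathcal H$-free 2-matchings form a jump system, and $\nu(G)$ is given by the min-max formula of Theorem 12.*
2. *For every fixed $\Delta$, a maximum $\mathcal H$-free 2-matching can be found in polynomial time when $G$ has maximum degree at most $\Delta$.*
3. *Without any degree bound, the value $\nu(G)$ can be approximated in polynomial time within any fixed ratio greater than one. There is also a polynomial-time test that accepts every Hamiltonian $G$ with more than $k$ vertices and rejects every $G$ without an $\mathcal H$-free 2-factor.*

*If $\mathcal H$ is not admissible, the jump system property fails for some $G\in\mathcal H$. Moreover, for some $\Delta$ and $\varepsilon>0$, it is NP-hard to distinguish Hamiltonian graphs from graphs with $\nu(G)\le(1-\varepsilon)|V|$, among bipartite graphs of maximum degree at most $\Delta$.*

Consequently, unless P = NP, a polynomial-time relaxation of bipartite Hamiltonicity can exclude the cycles prescribed by $\mathcal H$ if and only if $\mathcal H$ is admissible. The forbidden cycles may overlap arbitrarily. The structural statements in part 1 hold for every admissible pair $(G,\mathcal C)$, with no bound on the cycle lengths.

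Admissibility is strictly weaker than Hamilton-laceability (Example 5). The two agree for hereditary families: there every cycle of a member is forbidden, so every lacing is a Hamilton path. This gives a converse to Takazawa's theorem.

**Corollary 4.** *Suppose that the finite family $\mathcal H$ contains all Hamiltonian induced subgraphs of its members. Finding a maximum $\mathcal H$-free 2-matching in bipartite graphs is polynomial if every member is Hamilton-laceable, and NP-hard otherwise.*

The main difficulty beyond the Hamilton-laceable case is that a forbidden cycle can pass through a shrunk set without containing it. Shrunk sets then grow without bound, even when $\mathcal H$ is finite. We prove by an exchange theorem that they remain weakly laceable, and by a parity argument that they have a tree-like structure.

There are two limitations. First, we do not settle exact optimization in graphs of unbounded degree for all admissible families, and the algorithms in part 3 return a value or an answer rather than a 2-matching. Second, we forbid individual cycles, whereas [17, 18] forbid all 2-factors of $G[U]$, including disconnected ones. The two conventions agree when every 2-factor of each such $G[U]$ contains a forbidden cycle. This is so for squares, for hexagons, and for hereditary families.

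### 1.3 Organization of the Paper

Section 2 gives examples and basic properties of weakly laceable sets. The exchange theorem is proved in § 3. In § 4 we state the min-max theorem and derive part 3 of Theorem 3 from it. Section 5 presents the algorithm, which proves the min-max theorem and part 2. Section 6 treats the families that are not admissible.

## 2 Weakly Laceable Sets

A weakly laceable set $U$ induces a connected graph and satisfies $|U^+|=|U^-|$. The two ends of an edge form an obstacle. Hexagons with at least two chords are Hamilton-laceable, and hexagons with at most one chord are not weakly laceable. The next example separates the two notions.

**Example 5.** For an arbitrary graph $\Gamma$, define a bipartite graph $B(\Gamma)$ as follows. Each vertex $i$ becomes a path $b_ip_iq_ia_i$, and each edge $ij$ becomes two edges $a_ib_j$ and $a_jb_i$. Let $H=B(K_3)$ and $\mathcal H=\{H\}$.

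The graph $H$ has exactly two 2-factors. Both are Hamilton cycles, and together they cover all edges. Hence $V(H)$ is not factorable, and every adjacent pair has a lacing. Up to symmetry, three nonadjacent pairs of opposite colors remain, and they have the following lacings:

- for $(a_1,b_1)$, the path $a_1q_1p_1b_1$ and the 8-cycle on the other vertices;
- for $(a_1,q_2)$, the path $a_1q_1p_1b_1a_2b_3p_3q_3a_3b_2p_2q_2$;
- for $(p_1,q_2)$, the path $p_1q_1a_1b_2p_2q_2$ and the cycle $b_1a_2b_3p_3q_3a_3$.

Thus $\mathcal H$ is admissible. However, $H$ has no Hamilton path from $a_1$ to $b_1$, since $p_1$ and $q_1$ have degree two.

The $\mathcal H$-free 2-factors of $B(\Gamma)$ represent the covers of $\Gamma$ by disjoint edges and cycles other than triangles, which are the objects studied in [4]. If $\Gamma$ is connected and all its blocks are triangles, no such cover exists, but deleting any one triangle leaves a graph with a perfect matching. By Lemma 8 below, the whole vertex set of $B(\Gamma)$ is then an obstacle. So a single forbidden graph can produce arbitrarily large obstacles.

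Permitting more cycles destroys neither factors nor lacings. This gives the following observation.

**Lemma 6.** *Let $(G,\mathcal C)$ be admissible, let $G'$ be a subgraph of $G$, and let $\mathcal C'\subseteq\mathcal C$ consist of cycles of $G'$. If $G'[V(C)]=G[V(C)]$ for all $C\in\mathcal C'$, then $(G',\mathcal C')$ is admissible.*

Let $Q_1,\dots,Q_j$ be disjoint weakly laceable sets, where $j\ge0$. A cycle $C$ *threads* these sets if, for each $i$, it has a vertex outside $Q_i$ and meets $Q_i$ exactly in the path of some lacing $L_i$ of $Q_i$.

**Lemma 7.** *Suppose that $C$ threads $Q_1,\dots,Q_j$, and let $W=V(C)\cup Q_1\cup\dots\cup Q_j$. Then each $Q_i\setminus V(C)$ is factorable. Every vertex of $W$ is an end of a lacing of $W$ that has its other end on $C$ and uses only edges of $C$ and of the graphs $G[Q_i]$.*

*Proof.* The cycles of $L_i$ form a factor of $Q_i\setminus V(C)$. Consider the 2-factor $E(C)\cup L_1\cup\dots\cup L_j$ of $G[W]$. For a vertex on $C$, delete an edge of $C$ at that vertex. For another vertex, say $a\in Q_i^+$, let $p\in Q_i^+$ and $q\in Q_i^-$ be the ends of $L_i$. Replace $L_i$ by an $(a,q)$-lacing of $Q_i$, and delete the edge by which $C$ leaves $Q_i$ at $p$. The case $a\in Q_i^-$ is symmetric. □

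## 3 An Exchange Theorem

In this section we allow *half-edges* to be attached to a graph. A half-edge has one end, contributes one to the degree of that end, and lies on no cycle. Factors and lacings never contain half-edges.

Let $\partial F$ be the set of half-edges in a 2-matching $F$. For a set $A$ of half-edges, let $\sigma(A)$ be the number of its members at $V^+$ minus the number at $V^-$. Then

$$\sigma(\partial F)=\sum_{v\in V^+}\deg_F(v)-\sum_{v\in V^-}\deg_F(v). \tag{1}$$

We say that $(G,\mathcal C)$ has the *exchange property* if the following holds, however half-edges are attached.

> Let $F$ and $N$ be $\mathcal C$-free 2-matchings with $\deg_F=\deg_N$, and let $z\in\partial F\triangle\partial N$. Then there are $z'\in(\partial F\triangle\partial N)\setminus\{z\}$ and a $\mathcal C$-free 2-matching $F'$ with $\deg_{F'}=\deg_F$ and $\partial F'=\partial F\triangle\{z,z'\}$.

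We call this an exchange *from $F$ toward $N$ at $z$*, with *partner* $z'$. An induced subgraph is always equipped with the members of $\mathcal C$ that it contains. We begin with two consequences of the property, since they are needed in the induction that proves it.

**Lemma 8.** *Suppose that $W\neq\emptyset$ is not factorable and that $G[W]$ has the exchange property. If every vertex of $W$ is an end of some lacing of $W$, then $W$ is an obstacle.*

*Proof.* Given $u\in W^+$ and $v\in W^-$, take a $(u,v')$-lacing and a $(u',v)$-lacing. Complete the first by half-edges $h_u,h_{v'}$ at its ends, and the second by further half-edges $h_{u'},h_v$. Exchange from the first toward the second at $h_{v'}$. The partner is not $h_u$, as $W$ is not factorable. It is not $h_{u'}$, by (1). Hence it is $h_v$, and we obtain a $(u,v)$-lacing. □

**Lemma 9.** *Let $S\subseteq W$. Suppose that $W\setminus S$ is factorable and that $G[W\setminus S]$ has the exchange property. If $W$ has a $(u,v)$-lacing with $u\in S$ and $v\notin S$, then there is an edge $sw$ with $s\in S$ and $w\in W\setminus S$ such that $W\setminus S$ has a $(w,v)$-lacing. In particular, $s$ has the color of $v$.*

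*Proof.* In $G[W\setminus S]$, regard the edges to $S$ as half-edges, and attach one more half-edge $h$ at $v$. The given lacing, together with $h$, has degree two throughout $W\setminus S$. Exchange toward it from a factor of $W\setminus S$, at $h$. The partner is an edge $sw$, and (1) shows that $w$ and $v$ have opposite colors. □

**Theorem 10.** *Every admissible pair $(G,\mathcal C)$ has the exchange property.*

*Proof.* We use induction on $|V|+|\mathcal C|$, which is legitimate by Lemma 6. If $\mathcal C=\emptyset$, pair the elements of $F\setminus N$ with those of $N\setminus F$ at each vertex, and switch $F$ along the alternating trail that starts with $z$.

Now let $\mathcal C\ne\emptyset$. Put $d=\deg_F$, $A=\partial F$, and $T=(A\triangle\partial N)\setminus\{z\}$. A *candidate* is a 2-matching with degrees $d$ whose set of half-edges is $A\triangle\{z,z'\}$ for some $z'\in T$. Suppose that no candidate is $\mathcal C$-free.

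A *trap* is a weakly laceable set $Q$ for which some candidate consists of a 2-factor of $G[Q]$ and a $\mathcal C$-free 2-matching of $G-Q$. A trap is not factorable, since otherwise its candidate could be made $\mathcal C$-free.

A trap exists. Indeed, remove one cycle $C_0$ from $\mathcal C$ and apply induction. This gives a candidate whose only forbidden cycle is $C_0$. The set $V(C_0)$ cannot be factorable, so it is weakly laceable by admissibility.

Choose an inclusionwise maximal trap $Q$, and let $A_0=A\triangle\{z,z'\}$ be the set of half-edges of its candidate.

**Patterns.** A *port* is an edge or half-edge with exactly one end in $Q$. For a set $P$ of ports, let $P^\pm$ consist of those meeting $Q^\pm$. Consider a set $K$ of edges and half-edges that has no edge in $G[Q]$, has degrees $d$ on $V\setminus Q$, and contains no forbidden cycle of $G-Q$. Its *pattern* is $(\partial K,P)$, where $P$ is the set of ports in $K$. We regard the two coordinates as subsets of disjoint ground sets.

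Patterns admit exchanges: if two patterns differ in an element, we can switch that element and one other element of their difference in the first pattern, and obtain a pattern. For a half-edge at $Q$, switch its copies in the two coordinates. For any other element, apply induction to $G-Q$, with the edges to $Q$ regarded as half-edges.

Since $|Q^+|=|Q^-|$ and $d=2$ on $Q$, counting degrees shows that every pattern $(A',P)$ satisfies

$$|P^+|-|P^-|=\sigma(A')-\sigma(A). \tag{2}$$

The trap gives the pattern $(A_0,\emptyset)$. The 2-matchings $F$ and $N$ give patterns $(A,P_F)$ and $(\partial N,P_N)$. Both $P_F$ and $P_N$ are nonempty, because $Q$ is not factorable. By (1) and (2), each of them meets both $Q^+$ and $Q^-$.

**Claim.** *There is a pattern $(A\triangle\{z,z''\},P)$ with $z''\in T$ and $|P^+|=|P^-|=1$.*

By symmetry between the colors, assume that $\sigma(A\triangle\{z\})=\sigma(A)+1$. Then $\sigma(A\triangle\{z'\})=\sigma(A)-1$. We make at most three exchanges.

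Exchange from $(A_0,\emptyset)$ toward $(A,P_F)$ at some $e\in P_F^+$. If the partner is a port, the claim follows from (2). The partner $z$ would violate (2). So we may assume that $(A\triangle\{z\},\{e\})$ is a pattern.

Exchange from this pattern toward $(\partial N,P_N)$ at some $f\in P_N^-$. If the partner lies in $T$, the claim follows. Otherwise (2) shows that the result is $(A\triangle\{z\},\{e,f,g\})$ for a new port $g$ at $Q^+$.

Finally, exchange from $(A_0,\emptyset)$ toward this last pattern at $f$. The partner $z'$ would violate (2). Hence the partner is $e$ or $g$, which proves the claim.

**Enlarging the trap.** Take a set $K$ with the pattern in the claim, and add a lacing of $Q$ between the ends of its two ports. This gives a candidate $F^*$. By assumption $F^*$ contains a cycle $C\in\mathcal C$. That cycle must use both ports, so it threads $Q$ and is the only forbidden cycle of $F^*$.

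Put $U=V(C)$ and $W=Q\cup U$. Then $F^*[W]$ is a 2-factor of $G[W]$, and the rest of $F^*$ is $\mathcal C$-free. Thus $W$ is not factorable. If $W\ne V$, then induction and Lemmas 7 and 8 show that $W$ is a trap, contrary to the maximality of $Q$. Therefore $W=V$.

Since $V\setminus U$ is factorable and $V$ is not, $U$ is not factorable, and so it is weakly laceable. We next show:

$$V\text{ has an }(a,x)\text{-lacing whenever }a,x\text{ have opposite colors and }a\in U. \tag{3}$$

For $x\in U$, combine a lacing of $U$ with a factor of $V\setminus U$. For $x\notin U$, Lemma 7 gives a lacing of $V$ from $x$ to some vertex of $U$. By induction and Lemma 9, there are an edge $sw$ with $s\in U$ and a $(w,x)$-lacing of $V\setminus U$. Adding $sw$ and an $(a,s)$-lacing of $U$ proves (3).

As $W=V$, we have $d\equiv2$ and $\partial F^*=\emptyset$. Hence $A=\{z,z''\}$, and neither of these half-edges belongs to $N$. Let $x$ be the end of $z''$. The set $\partial N$ is nonempty, because $V$ is not factorable, and $\sigma(\partial N)=0$. So some $h\in\partial N\subseteq T$ has an end $a$ of the color opposite to $x$.

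An $(a,x)$-lacing of $V$, together with $h$ and $z''$, would be a $\mathcal C$-free candidate. By (3), neither $a$ nor $x$ lies in $U$, so both lie in $Q$. No member of $A_0$ has its end in $Q$, so $z''\notin A_0$. This forces $z'=z''$ and $A_0=\emptyset$, and therefore $V\setminus Q$ is factorable. A factor of $V\setminus Q$ and an $(a,x)$-lacing of $Q$ now form an $(a,x)$-lacing of $V$, a contradiction. □

From here on, Lemmas 8 and 9 may be applied in any admissible pair.

Recall that a nonempty set $J\subseteq\mathbf Z^V$ is a *jump system* if the following holds for all $x,y\in J$: whenever a unit step from $x$ toward $y$ leaves $J$, some further unit step toward $y$ returns to $J$.

**Corollary 11.** *If $(G,\mathcal C)$ is admissible, the degree sequences of its $\mathcal C$-free 2-matchings form a jump system.*

*Proof.* Given $F$ and $N$, attach $|\deg_F(v)-\deg_N(v)|$ half-edges at each vertex $v$, and add them to the 2-matching with the smaller degree there. Switching one of these half-edges moves the degree sequence of the ordinary edges one step from $\deg_F$ toward $\deg_N$. Apply Theorem 10. □

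## 4 A Min-Max Theorem

For $X\subseteq V$, let $c(X)$ be the number of components of $G-X$ that are single vertices or obstacles. When $\mathcal C$ consists of all squares, the components that arise in our proof are single vertices, single edges, and squares, and we recover Király's formula [13]. Obstacles play the role that factor-critical graphs without a perfect packing play in [3].

**Theorem 12.** *If $(G,\mathcal C)$ is admissible, then*

$$\max\{|F| : F\text{ is a }\mathcal C\text{-free 2-matching}\}=\min\{|V|+|X|-c(X): X\subseteq V\}. \tag{4}$$

*Moreover, for some minimizer $X$, every component of $G-X$ is a single vertex or an obstacle.*

One inequality is immediate. At most $2|X|$ edges of $F$ meet $X$. A component of $G-X$ with vertex set $K$ contains at most $|K|$ edges of $F$, and at most $|K|-1$ if it is counted by $c(X)$. The rest of the theorem is proved in § 5.2. We first draw its consequences.

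*Proof of part 3 of Theorem 3.* Fix an integer $\ell\ge2$. Let $\lambda$ be the maximum of $x(E)$ over all $x\in[0,1]^E$ that have degree at most two at each vertex and satisfy $x(E[Q])\le|Q|-1$ for every obstacle $Q$ with $|Q|\le\ell$. This linear program can be written down and solved in polynomial time, and $\lambda\ge\nu(G)$.

Take $X$ as in the last sentence of Theorem 12, and let $t$ be the number of components of $G-X$ with more than $\ell$ vertices. The count above gives $\lambda\le\nu(G)+t$. Also $\nu(G)=2|X|+\sum_K(|K|-1)\ge\ell t$. Hence $\lambda\le(1+1/\ell)\nu(G)$.

We turn to the test. Graphs with fewer than $k+2$ vertices are handled by enumeration. For each path $P$ with $k+2$ vertices, obtain $G_P$ by deleting all edges outside $P$ that meet an inner vertex of $P$. Accept if, for some $P$, the subtour relaxation of $G_P$ is feasible. That is, some $x\ge0$ on the edges of $G_P$ has degree two everywhere and satisfies $x(E[K])\le|K|-1$ for all $\emptyset\ne K\subsetneq V$. This can be checked in polynomial time by linear programming with minimum-cut separation. Every Hamiltonian graph is accepted.

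Conversely, suppose that $x$ is feasible for $G_P$. A cycle of $G_P$ through an inner vertex of $P$ contains $P$, and so it is permitted. By Lemma 6, $G_P$ is admissible with the forbidden cycles of $G$ that it contains. Apply Theorem 12 to this pair. Unless $V$ itself is an obstacle, we obtain

$$|V|=x(E)\le2|X|+\sum_K(|K|-1)=|V|+|X|-c(X),$$

so $V$ is factorable.

Finally, $V$ is not an obstacle of $G_P$. Take consecutive inner vertices $u',u,v,v'$ of $P$. A $(u,v)$-lacing must contain $u'u$ and $vv'$, so it omits $uv$. Adding $uv$ closes a permitted cycle and gives a factor. □

## 5 A Combinatorial Algorithm

Throughout this section $(G,\mathcal C)$ is admissible. We shrink after an alternating path has been found, as Pap [16] and Takazawa [17] do, and the construction of the minimizer follows [10, 17]. Unlike those algorithms, ours decides whether to shrink a set by testing its factorability.

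### 5.1 Algorithm Description

Let $\mathcal Q$ be a family of disjoint obstacles. In the *shrunk graph*, each $Q\in\mathcal Q$ is replaced by two nodes $u_Q$ and $v_Q$, obtained by identifying $Q^+$ and $Q^-$, respectively. The edges of $G[Q]$ are deleted, and parallel edges are kept. These two nodes have capacity $b=1$. The remaining, *ordinary*, nodes have capacity $b=2$.

Let $M$ be a $b$-matching of the shrunk graph. A *circuit* of $M$ is a cycle formed by edges of $M$ and auxiliary links $u_Qv_Q$. It has at least four nodes. Its *span* is the set of vertices of $G$ represented by its nodes. We call $M$ *sound* if every span is factorable.

An *expansion* of $M$ is obtained by adding, for each $Q\in\mathcal Q$, a lacing of $Q$ whose ends include the vertices at which $M$ meets $Q$. It is a 2-matching of $G$ of size

$$\operatorname{val}(M)=|M|+\sum_{Q\in\mathcal Q}(|Q|-1).$$

If $M$ is sound, we can *repair* an expansion by replacing its edges in each span by a factor of that span. The result is $\mathcal C$-free and has the same size.

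**Step 0.** Put $\mathcal Q=\emptyset$ and $M=\emptyset$.

**Step 1 (Search).** In the shrunk graph, direct the edges of $M$ toward the positive side and all other edges toward the negative side. Look for a directed path from an unsaturated positive node to an unsaturated negative node. If there is none, go to Step 5.

**Step 2 (Testing).** Let the edges of the path be $e_1,f_1,\dots,f_{l-1},e_l$. Put $M_0=M$, $M_i=M_{i-1}+e_i-f_i$ for $0<i<l$, and $M_l=M_{l-1}+e_l$. If all of these are sound, go to Step 3. Otherwise go to Step 4.

**Step 3 (Augmentation).** Replace $M$ by a repaired expansion of $M_l$, put $\mathcal Q=\emptyset$, and return to Step 1.

**Step 4 (Shrinking).** Let $i$ be the first index for which $M_i$ is not sound, and let $W$ be the span of the circuit of $M_i$ through $e_i$. In $\mathcal Q$, replace the members contained in $W$ by $W$. Let $M$ be $M_{i-1}$ without its edges inside $W$. Return to Step 1.

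**Step 5 (Termination).** Output a repaired expansion of $M$.

We verify Step 4. Every circuit of $M_i$ that avoids $e_i$ is a circuit of $M_{i-1}$. So the circuit through $e_i$ exists, and $W$ is not factorable. In an expansion, this circuit becomes a cycle that threads the members of $\mathcal Q$ inside $W$. Hence $W$ is an obstacle, by Lemmas 7 and 8.

No edge of $M_i$ leaves $W$. If $i<l$, the positive end of $f_i$ is unsaturated in $M_i$ and therefore lies outside $W$. It follows that the new $M$ is a $b$-matching of unchanged value, with no edge at $u_W$. Its circuits avoid $W$, so it is sound.

Each shrinking reduces the number of nodes, and each augmentation increases the value by one. Thus Step 1 is executed $O(|V|^2)$ times.

### 5.2 Proof for Optimality

Consider the final $M$ and $\mathcal Q$. Let $R$ be the set of positive nodes reachable from the unsaturated positive nodes, and let $D\subseteq V^+$ be the set of vertices that $R$ represents. Let $Y$ be the set of negative nodes that are saturated by edges of $M$ coming from $R$. Every reachable negative node belongs to $Y$. Let $L$ be the set of all edges from $R$ to negative nodes outside $Y$.

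We have $L\subseteq M$, since the negative end of an edge in $L\setminus M$ would be reachable. A negative node $y\notin Y$ therefore meets at most $b(y)-1$ edges of $L$. The same holds for a node of $R$, since it is unsaturated or is entered from a reachable node by an edge of $M$. Thus $L$ is a matching on ordinary nodes.

**Lemma 13.** *We have $u_Q\in R$ for every $Q\in\mathcal Q$.*

*Proof.* Call $Q\in\mathcal Q$ *stranded* if $u_Q\notin R$. Suppose that a stranded set exists, and let $Q_0$ be the one created last. Let $F_0$ be an unrepaired expansion of the solution held just after $Q_0$ was created. Let $F_1$ be an unrepaired expansion of the final $M$. No augmentation took place in between, so $|F_0|=|F_1|$.

Every stranded $Q$ was already shrunk at the earlier time, so at most one edge of $F_0$ joins $Q^-$ to $V\setminus Q$. Moreover, every $Q\in\mathcal Q$ satisfies $|F_0[Q]|\le|Q|-1$. Otherwise $Q$ would be a disjoint union of spans of the earlier sound solution, and hence factorable.

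We bound the number of edges of $F_0$ at $D$ according to their negative ends.

- An ordinary node in $Y$ receives at most two such edges. The ordinary nodes outside $Y$ receive at most $|L|$ in total.
- If $Q$ is not stranded, $Q^-$ receives at most $|Q|$ such edges when $v_Q\in Y$. When $v_Q\notin Y$, it receives only edges of $G[Q]$, and so at most $|Q|-1$.
- If $Q$ is stranded, $Q^-$ receives at most one such edge when $v_Q\in Y$, and none otherwise.

The total is at most

$$\beta=b(Y)+|L|+\sum_{Q:\,u_Q\in R}(|Q|-1),$$

and $F_1$ has exactly $\beta$ edges at $D$. On $V^+\setminus D$, all degrees of $F_1$ equal two, whereas $F_0$ has a vertex of degree one in $Q_0^+$. Hence $|F_0|<|F_1|$, a contradiction. □

*Proof of Theorem 12.* Let $X$ consist of $V^+\setminus D$ and the vertices represented by $Y$. By Lemma 13, the components of $G-X$ are single vertices, the edges of $L$, and the obstacles $Q\in\mathcal Q$ with $v_Q\notin Y$. The output has size

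$$2|V^+\setminus D|+\beta=2|X|+|L|+\sum_{Q:\,v_Q\notin Y}(|Q|-1)=|V|+|X|-c(X).\qquad\square$$

### 5.3 The Structure of Obstacles

For the rest of § 5, every cycle of $\mathcal C$ has length at most $k$, where $k\ge4$. We call a cycle of length at most $k$ *short*.

A *core* of an obstacle $Q$ is a weakly laceable set $S\subseteq Q$ such that $Q\setminus S$ is factorable. Every core is itself an obstacle. The next lemma shows that a core can be enlarged locally, in any direction we choose.

**Lemma 14.** *Let $Q$ be an obstacle.*

1. *Every vertex of $Q$ lies in a core with at most $k$ vertices.*
2. *Let $S$ be a core and $uv$ an edge with $u\in S$ and $v\in Q\setminus S$. Then some $C\in\mathcal C$ contains $uv$, threads $S$, and makes $S\cup V(C)$ a core.*

*Proof.* For the first assertion, let $uv$ be an edge of $G[Q]$ at the given vertex, and take a $(u,v)$-lacing of $Q$. If it contains $uv$, then $\{u,v\}$ is a core. Otherwise adding $uv$ closes a cycle $C$, which is forbidden because $Q$ is not factorable. As $Q\setminus V(C)$ is factorable, $V(C)$ is not. By admissibility, $V(C)$ is a core.

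For the second assertion, apply Lemma 9 to a $(u,v)$-lacing of $Q$. We obtain an edge $sw$ with $s\in S$, and a $(w,v)$-lacing of $Q\setminus S$. Add $uv$, $sw$, and a $(u,s)$-lacing of $S$. In the resulting 2-factor of $G[Q]$, the cycle $C$ through $uv$ threads $S$, and all other cycles are permitted. Hence $C\in\mathcal C$. The complement of $S\cup V(C)$ in $Q$ is factorable, so $S\cup V(C)$ is not. Lemmas 7 and 8 show that it is a core. □

**Lemma 15.** *Let $Q$ be an obstacle. If $\varphi:E[Q]\to\mathbf Z_2$ sums to zero on every short cycle of $G[Q]$, then it sums to zero on every cycle of $G[Q]$.*

*Proof.* The conclusion holds within a core having at most $k$ vertices. By Lemma 14, it suffices to extend it from a core $S$ to a core $S'=S\cup V(C)$, where $C\in\mathcal C$ threads $S$.

On each of $G[S]$ and $G[V(C)]$, we can write $\varphi(xy)=\pi(x)+\pi(y)$ for some vertex function $\pi$. These two graphs have a connected intersection, so one function $\pi$ serves for both. Subtracting $\pi(x)+\pi(y)$ from $\varphi(xy)$ changes no cycle sum. We may therefore assume that $\varphi=0$ on both graphs.

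Let $G'$ be the spanning subgraph of $G[S']$ formed by the edges with $\varphi=0$. Equip it with the members of $\mathcal C$ that it contains. A chord of such a member forms a short cycle with part of that member, so the chord also lies in $G'$. Thus $G'$ is admissible by Lemma 6. By Lemmas 7 and 8, $S'$ is weakly laceable in $G'$.

Suppose that an edge $xy$ of $G[S']$ has $\varphi(xy)=1$. Add it to an $(x,y)$-lacing of $S'$ in $G'$. The new cycle has sum one, so it is not short and is permitted. This gives a factor of the core $S'$, which is impossible. Hence $\varphi=0$ on $G[S']$. □

We now use the layering partition of a graph; see Chepoi and Dragan [2].

**Theorem 16.** *Let $Q$ be an obstacle. If $G[Q]$ has maximum degree at most $\Delta$, where $\Delta\ge2$, then its treewidth is less than $2\Delta^{7k+3}$.*

*Proof.* All distances are taken in $G[Q]$. Fix $r\in Q$, and let the *level* of a vertex be its distance from $r$. Put two vertices of level $i$ in the same *part* if they are joined by a path all of whose vertices have level at least $i$.

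All neighbors in level $i-1$ of a part in level $i\ge1$ lie in a single part, its parent. The parts therefore form a tree, and the unions of parts with their parents give a tree decomposition. It suffices to show that two vertices $x,y$ of the same part are at distance at most $7k+2$.

Let their level be $i$. We may assume that $j=i-k-1\ge1$. Form a closed walk $Z$ from a shortest $r$–$x$ path, an $x$–$y$ path within the levels at least $i$, and a shortest $y$–$r$ path. Let $x'$ and $y'$ be the vertices of level $j$ on the two shortest paths. We show that their distance is at most $5k$, which gives the required bound. Suppose otherwise.

Applying Lemma 14 repeatedly to edges of $Z$ gives a core $S$ that contains $Z$ and lies within distance $k$ of $Z$. A vertex of $S$ at level $j$ is within distance $k$ of a vertex of $Z$ whose level lies between $j-k$ and $i-1$. It is therefore within distance $2k$ of $x'$ or of $y'$, and not of both.

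Call an edge of $G[S]$ *crossing* if it joins levels $j-1$ and $j$. Put $\varphi=1$ on the crossing edges whose end at level $j$ is within distance $2k$ of $x'$, and put $\varphi=0$ on all other edges.

Every cycle has an even number of crossing edges. On a short cycle they all have the same value of $\varphi$, because $x'$ and $y'$ are more than $5k$ apart. So $\varphi$ sums to zero on short cycles. But $Z$ crosses exactly twice, once at $x'$ and once at $y'$, so its sum is one. This contradicts Lemma 15 for the obstacle $S$. □

### 5.4 Complexity

Fix $k$ and a bound $\Delta$ on the maximum degree. Within a subgraph of bounded treewidth, we can find a factor or a prescribed lacing, or decide that none exists, in polynomial time. To do so, enlarge every bag of a tree decomposition by all vertices within distance $k$ of it in the subgraph. The bags remain bounded, and every degree constraint and every forbidden cycle now lies within one bag. Standard dynamic programming applies.

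By Theorem 16, lacings of obstacles can thus be found in polynomial time. It remains to test a span, which need not be an obstacle, and to find its factor when it has one. The next lemma confines this search to a subgraph of bounded treewidth.

**Lemma 17.** *Suppose that $C\in\mathcal C$ threads the obstacles $Q_1,\dots,Q_j$. Put $U=V(C)$ and $W=U\cup Q_1\cup\dots\cup Q_j$. Let $Z$ be the set of vertices within distance $k$ of $U$ in $G[W]$. Let $G'$ be the spanning subgraph of $G[W]$ consisting of the graphs $G[Q_i]$ and all edges that meet $Z$. If $e$ is any edge of $G[W]$ outside $G'$, then $G'+e$ contains a factor of $W$.*

*Proof.* Every $Q_i\setminus U$ is factorable, by Lemma 7. If $U$ is factorable too, we are done. So assume that $U$ is weakly laceable.

After renumbering, $e=v_1v_2$ with $v_1\in Q_1\setminus Z$ and $v_2\in Q_2\setminus Z$. For $i=1,2$, the set $Q_i\cap U$ contains vertices of both colors, so $Q_i$ has a lacing from $v_i$ to a vertex of $Q_i\cap U$. Lemma 9 gives an edge $s_iw_i$ with $s_i\in Q_i\cap U$, and a $(w_i,v_i)$-lacing of $Q_i\setminus U$.

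The vertices $s_1$ and $s_2$ have opposite colors. Combine these two lacings with an $(s_1,s_2)$-lacing of $U$, the edges $s_1w_1$, $s_2w_2$, and $e$, and factors of the other sets $Q_i\setminus U$. The result is a 2-factor of $G'+e$. Its only new cycle contains $v_1$ and meets $U$, so it is not short. □

*Proof of part 2 of Theorem 3.* In Step 2, test $M_1,M_2,\dots$ in order. Only the circuit through $e_i$, if there is one, needs attention. Let $W$ be its span, and expand the circuit to a cycle $C$. If $C\notin\mathcal C$, the expansion already gives a factor of $W$.

Otherwise define $Z$ and $G'$ as in Lemma 17. If $G'=G[W]$, search for a factor in $G'$. If not, choose any missing edge $e$ and find a factor in $G'+e$. The set $Z$ has bounded size, and $G'-Z$ is a subgraph of a disjoint union of obstacles. By Theorem 16, the graph searched has bounded treewidth in both cases.

The algorithm makes $O(|V|^3)$ such tests, and the factors found are kept for the repairs. Its running time is therefore polynomial. □

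If every member of $\mathcal H$ is Hamilton-laceable, choose all lacings to be Hamilton paths. Then $W=V(C)$ in every test, and every shrunk set induces a member of $\mathcal H$. Enumeration replaces dynamic programming, and no degree bound is needed. This is the situation of [17], and it gives the positive half of Corollary 4.

## 6 Hardness

Suppose that $\mathcal H$ is not admissible. Then some $H\in\mathcal H$ has no $\mathcal H$-free 2-factor and has no $(u,v)$-lacing for some positive $u$ and negative $v$. Fix a Hamilton cycle of $H$. On this cycle, let $v'$ be a neighbor of $u$ and let $u'$ be a neighbor of $v$. The vertices $u$ and $v$ are not consecutive on it, so $u,u',v,v'$ are distinct. The graph $H$ has Hamilton paths from $u$ to $v'$ and from $u'$ to $v$.

The degree sequences of these two paths violate the jump system axiom. Start from the first and raise the degree of $v'$. The degree sum becomes odd, and the three possible second steps would give a factor, a $(u,v)$-lacing, or unequal degree sums on the two color classes.

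We turn this failure into a reduction. The general principle that a failure of exchange leads to hardness appears in Feder [6], and the layout follows the use of exclusive-or links by Garey, Johnson, and Tarjan [8]. Our links are weaker than an exclusive-or, and a counting argument makes up the difference.

We use the following theorem of Feige [7]. Consider 3-CNF formulas in which each clause has three distinct variables and each variable occurs in exactly five clauses. For some $\delta>0$, it is NP-hard to distinguish satisfiable formulas from those in which every assignment violates at least a $\delta$ fraction of the clauses.

**Construction.** Given such a formula with $m$ clauses, build $G$ as follows.

- A *variable block* has positive vertices $a_i$ and negative vertices $b_i$ for $i\in\mathbf Z_5$. Its *true edges* $a_ib_{i+1}$ and *false edges* $a_ib_{i+2}$ form a 10-cycle. For each $i\ne0$, a path of length three joins $b_i$ to $a_i$. The terminals of the block are $a_0$ and $b_0$.
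- A *clause block* is a copy of $K_{6,6}$ with one terminal of each color. Choose a positive nonterminal $c$ and three negative nonterminals $y_1,y_2,y_3$. Assign the edges $cy_1,cy_2,cy_3$ to the three literals of the clause.
- Arrange all blocks cyclically. Join the negative terminal of each block to the positive terminal of the next by a path of length three.
- For each occurrence of a literal, choose a separate edge $ab$ in its variable block, with $a$ positive. Choose a true edge if the literal is unnegated and a false edge otherwise. Let $cy$ be the clause edge of this occurrence. Delete $ab$ and $cy$, and insert a new copy of $H$ with the four edges $av'$, $bu$, $cv$, and $yu'$.

The graph $G$ is bipartite. Its maximum degree is bounded in terms of $H$, and $|V|\le\gamma m$ for a constant $\gamma$ depending only on $H$.

**Lemma 18.** *If the formula is satisfiable, then $G$ is Hamiltonian.*

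*Proof.* Fix a satisfying assignment, and first consider the graph before the copies of $H$ were inserted. In each variable block, take the four paths together with all true edges or all false edges, according to the assignment. This is a Hamilton path of the block between its terminals, since both $1$ and $2$ generate $\mathbf Z_5$.

Each clause has at most two false literals. Hence its block has a Hamilton path between the terminals that uses $cy_i$ exactly when the $i$th literal is false. Together with the connecting paths, these paths form a Hamilton cycle.

For each occurrence, this cycle uses exactly one of $ab$ and $cy$. Reroute that edge through the corresponding copy of $H$, along a Hamilton path from $v'$ to $u$ or from $v$ to $u'$, respectively. □

**Lemma 19.** *If an $\mathcal H$-free 2-matching $F$ has $t$ vertices of degree less than two, then some assignment violates at most $10t$ clauses.*

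*Proof.* Call a variable *clean* if $F$ has degree two at all vertices of its block, at all vertices of its five copies of $H$, and at the inner vertices of the two adjacent connecting paths. At most $2t$ variables are not clean.

Consider a copy of $H$ that belongs to a clean variable. By counting degrees, $F$ uses equally many edges from $\{av',cv\}$ and from $\{bu,yu'\}$. It uses at least one of the four, because $H$ has no factor. It does not use exactly $\{bu,cv\}$, because $H$ has no $(u,v)$-lacing. Hence

$$av'\notin F\quad\Longrightarrow\quad bu\notin F\ \text{ and }\ cv\in F. \tag{5}$$

All paths of length three in or next to the block of a clean variable lie in $F$. So each $a_i$ and each $b_i$ has exactly one further edge in $F$. It follows that, over the five copies of $H$, the 2-matching $F$ uses as many edges of type $av'$ as of type $bu$. By (5), it then uses both or neither in each copy.

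Reading each such pair as the original edge $ab$, we obtain a perfect matching of the 10-cycle. It consists of all true edges or of all false edges. Assign the variable accordingly, and assign the variables that are not clean arbitrarily.

If a clause with three clean variables were violated, (5) would give three edges of $F$ at its vertex $c$. So every violated clause contains a variable that is not clean, and there are at most $10t$ such clauses. □

Put $\varepsilon=\delta/(20\gamma)$. If $\nu(G)>(1-\varepsilon)|V|$, then a maximum $\mathcal H$-free 2-matching has fewer than $2\varepsilon|V|$ vertices of degree less than two. By Lemma 19, some assignment violates fewer than $\delta m$ clauses. Together with Lemma 18, this proves the last assertion of Theorem 3 and the negative half of Corollary 4.

## References

[1] A. Bouchet and W.H. Cunningham: Delta-matroids, jump systems, and bisubmodular polyhedra, *SIAM Journal on Discrete Mathematics*, 8 (1995), 17–32.

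[2] V. Chepoi and F. Dragan: A note on distance approximating trees in graphs, *European Journal of Combinatorics*, 21 (2000), 761–766.

[3] G. Cornuéjols, D. Hartvigsen and W. Pulleyblank: Packing subgraphs in a graph, *Operations Research Letters*, 1 (1982), 139–143.

[4] G. Cornuéjols and W. Pulleyblank: A matching problem with side conditions, *Discrete Mathematics*, 29 (1980), 135–159.

[5] W.H. Cunningham: Matching, matroids, and extensions, *Mathematical Programming*, 91 (2002), 515–542.

[6] T. Feder: Fanout limitations on constraint systems, *Theoretical Computer Science*, 255 (2001), 281–293.

[7] U. Feige: A threshold of $\ln n$ for approximating set cover, *Journal of the ACM*, 45 (1998), 634–652.

[8] M.R. Garey, D.S. Johnson and R.E. Tarjan: The planar Hamiltonian circuit problem is NP-complete, *SIAM Journal on Computing*, 5 (1976), 704–714.

[9] J.F. Geelen: The $C_6$-free 2-factor problem in bipartite graphs is NP-complete, unpublished, 1999.

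[10] D. Hartvigsen: Finding maximum square-free 2-matchings in bipartite graphs, *Journal of Combinatorial Theory, Series B*, 96 (2006), 693–705.

[11] P. Hell, D. Kirkpatrick, J. Kratochvíl and I. Kříž: On restricted two-factors, *SIAM Journal on Discrete Mathematics*, 1 (1988), 472–484.

[12] Y. Iwamasa, Y. Kobayashi and K. Takazawa: Finding a maximum restricted $t$-matching via Boolean edge-CSP, arXiv:2310.20245, 2023.

[13] Z. Király: $C_4$-free 2-factors in bipartite graphs, Technical report TR-2001-13, Egerváry Research Group, 1999.

[14] Y. Kobayashi, J. Szabó and K. Takazawa: A proof of Cunningham's conjecture on restricted subgraphs and jump systems, *Journal of Combinatorial Theory, Series B*, 102 (2012), 948–966.

[15] T. Noguchi and T. Terao: A PTAS for square-free 2-matching, arXiv:2612.02081, 2026.

[16] G. Pap: Combinatorial algorithms for matchings, even factors and square-free 2-factors, *Mathematical Programming*, 110 (2007), 57–69.

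[17] K. Takazawa: Finding a maximum 2-matching excluding prescribed cycles in bipartite graphs, Technical report RIMS-1839, Kyoto University, 2015; also in *Proceedings of MFCS 2016*, LIPIcs 58, 87:1–87:14.

[18] K. Takazawa: Excluded $t$-factors in bipartite graphs: Unified framework for nonbipartite matchings, restricted 2-matchings, and matroids, arXiv:1708.00582, 2017.
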